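# Energy Amplification by Passivity-preserving Attacks on a Single Agent of a Directed Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies the damage that a False Data Injection (FDI) actuator attack can cause without violating a passivity inequality. Identical linear passive agents start in exact consensus on a strongly connected digraph, and each tests its own inequality on its exact state. One agent $i$ receives a bounded Lipschitz attack whose bounds are not prescribed. Let $\gamma_i$ be its entry in the normalized left null vector of the Laplacian. We prove that (i) for a third-order agent with two outputs, the worst-case amplification of stored energy equals $1/\gamma_i$ on every graph, and the worst case over all agents and unweighted $N$-node graphs is exactly $N!$; and (ii) for scalar agents with $n$ zeros on the imaginary axis, the amplification is $O(1)$ if $n\le1$ and $O(\gamma_i^{-2n/(2n+1)})$ if $n\ge2$, provided the neighbors of $i$ have weight per degree bounded below. For every $n\ge2$, a lossless agent attains this exponent at small coupling gains.

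## I. Introduction

Energy arguments give attack detectors that need little more than a storage function. Eyisi and Koutsoukos [6] monitor the balance of supplied, stored and dissipated energy. Purohit and Jain [7] monitor the passivity inequality in a consensus network and switch to a defense controller when it fails. An attack that preserves the inequality is never mitigated in their scheme. They argue, with the support of a simulation, that such attacks fade out and leave consensus intact. However good the defense mode is made, the security of this architecture is limited by what these attacks can do.

That a dissipativity-based detector can be bypassed was shown by Vu, Tan and Yau [8], who compute such attacks by quadratic programming. Anand and Teixeira [2] bound the worst-case impact of stealthy attacks by convex programs and relate unbounded values to system zeros. Their costs and constraints are integrals of nonnegative losses, whereas a passivity test is pointwise and sign-indefinite. For that test, the guarantee available on a digraph comes from the weighted Lyapunov function of passivity-based synchronization [5]. It allows the energy of agent $i$ to grow by the factor $1/\gamma_i$. Such weights can be factorially small, as Aksoy, Chung and Peng [1] showed for random walks. We know of no earlier result that decides whether an attack can realize this growth.

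*Main Contributions:* We consider identical agents, a synchronized start and one attacked agent, and we give the detector exact and continuous data. With two outputs, we show that the factor $1/\gamma_i$ is exact, even for an attack that does no work and so also preserves the energy balance. With one output, an attacker of a lossless agent can only brake, and the Lyapunov bound need not give the right order. When the neighbors of the attacked agent have non-negligible weight, we find the optimal exponents $0,0,\frac45,\frac67,\frac89,\dots$ for $n=0,1,2,3,4,\dots$ imaginary-axis zeros. On an explicit family of graphs, the accumulated energy turns into factorially large output disagreement.

*Paper Organization:* Section II gives the model and the problem. Sections III and IV treat vector and scalar outputs. Section V works out an example and carries the attacks over to an observer-based detector. Section VI concludes.

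### A. Notations

Norms are Euclidean, $e_k$ is a coordinate vector, $\mathbf 1$ is the all-ones vector, and $\jmath^2=-1$. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g\lesssim f$. All graphs are unweighted, strongly connected digraphs on $N\ge2$ nodes. Node $j$ receives data from the set $\mathcal N_j$, and $d_j=|\mathcal N_j|$. The Laplacian is $\mathcal L$. The *weights* $\gamma_j>0$ are defined by $\gamma^T\mathcal L=0$ and $\gamma^T\mathbf 1=1$. They are all equal exactly when the graph is balanced.

### B. Preliminaries

For any vectors $y_j$, the relation $\gamma^T\mathcal L=0$ gives

$$\sum_j\gamma_j\sum_{k\in\mathcal N_j}y_j^T(y_k-y_j)=-\frac12\sum_j\gamma_j\sum_{k\in\mathcal N_j}\|y_k-y_j\|^2. \tag{1}$$

Define graphs $\mathcal G_N$ and $\mathcal G_N'$ as follows. In both, $\mathcal N_k=\{1,\dots,k-1\}\cup\{k+1\}$ for $k<N$. In $\mathcal G_N$ we set $\mathcal N_N=\{1,\dots,N-1\}$, and in $\mathcal G_N'$ we set $\mathcal N_N=\{1\}$. The second graph is one of the extremal graphs of [1], and the next lemma is a Laplacian counterpart of the result there.

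**Lemma 1.** *On every graph, $\gamma_i\ge1/N!$. On $\mathcal G_N$, $\gamma_N=1/N!$. On $\mathcal G'_N$, $\gamma_1=1/2$ and $1/\gamma_N=\sum_{k=0}^{N-1}k!$.*

*Proof.* For any node set $U$,

$$\sum_{j\in U}\gamma_j|\mathcal N_j\setminus U|=\sum_{j\notin U}\gamma_j|\mathcal N_j\cap U|.$$

If $U$ is nonempty and proper, some $j\notin U$ has a neighbor in $U$. Adding this $j$ multiplies the total weight of $U$ by at most $N-|U|+1$. Starting from $\{i\}$ gives $1\le N!\gamma_i$.

Now take $U=\{1,\dots,k\}$. On $\mathcal G_N$, the sums $T_k=\sum_{l\ge k}\gamma_l$ satisfy $T_k=(k+1)T_{k+1}$, so $1=N!\gamma_N$. On $\mathcal G_N'$, the sums $T_k=\sum_{k\le l<N}\gamma_l$ satisfy $T_k=(k+1)T_{k+1}+\gamma_N$, so $1-\gamma_N=\gamma_N\sum_{k=1}^{N-1}k!$. The set $U=\{1\}$ gives $\gamma_1=1-\gamma_1$. ∎

We also need a form of the classical sublevel set estimate (see [4]).

**Lemma 2.** *Let $F\in\mathbb R^{n\times n}$ be skew-symmetric, $n\ge2$, and let $(F,g)$ be controllable. Put $b(t)=g^Te^{Ft}\zeta$. If $\beta/\|\zeta\|>0$ is small enough, then within any unit interval the set $\{|b|\le\beta\}$ has measure $O((\beta/\|\zeta\|)^{1/(n-1)})$ and its complement has $O(1)$ components. The constants depend only on $F,g$.*

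*Proof.* Controllability and orthogonality of $e^{Ft}$ give $\max_{k<n}|b^{(k)}(t)|\gtrsim\|\zeta\|$ for all $t$. All derivatives up to order $n$ are $O(\|\zeta\|)$. Hence the interval splits into $O(1)$ pieces, on each of which $|b^{(k)}|\gtrsim\|\zeta\|$ for one fixed $k<n$.

If $k=0$, the piece misses the set. Otherwise, $b=\pm\beta$ has at most $2k$ solutions in the piece, by Rolle's theorem. If the set has measure $\lambda>0$ there, it contains $k+1$ points at mutual distances at least $\lambda/(2k)$. The divided difference of $b$ at these points is $O(\beta/\lambda^k)$ and equals a value of $b^{(k)}/k!$. Thus $\lambda^k\lesssim\beta/\|\zeta\|$. ∎

## II. System Modeling and Problem Description

### A. The Agent and Attack Models

As long as no alarm is raised, the network runs the nominal protocol

$$\dot x_j=Ax_j+B(u_j+a_j),\qquad y_j=Cx_j,\qquad u_j=K\sum_{k\in\mathcal N_j}(y_k-y_j), \tag{2}$$

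where $K>0$ and $a_j$ is the attack. We assume the following.

- **(A1)** $(A,B,C)$ is minimal and $B$ has full column rank.
- **(A2)** The agent is passive with storage $S(x)=\frac12\|x\|^2$, that is, $A+A^T\preceq0$ and $C=B^T$.
- **(A3)** All agents start at the same state $x^0\ne0$.

Any positive definite quadratic storage takes the form in (A2) after a change of coordinates. The agent is *lossless* if $A+A^T=0$. By (A3), the unattacked network stays in exact consensus, so all disagreement is due to the attack.

An attack is *admissible* if it is bounded and Lipschitz in time, as in [7, Assumption 1]. The two bounds are not fixed in advance. By linearity, one may equivalently fix them and scale $x^0$ down.

### B. The Detector

**Definition 1.** An attack is *undetectable* if $\frac{d}{dt}S(x_j)\le u_j^Ty_j$ for every agent $j$ and all $t\ge0$.

For lossless agents this reads $y_j^Ta_j\le0$. The simulations in [7] test agents separately, while the definition there uses stacked vectors, which amounts to summing the inequalities. We use the stronger, separate tests because the summed test gives no bound in general.

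**Proposition 1.** *Let the graph be unbalanced, and let the agents be the oscillators $\ddot q_j+q_j=u_j+a_j$, $y_j=\dot q_j$, started at $q=\mathbf 1$, $\dot q=0$. Admissible attacks on several agents that pass the summed test can make the outputs arbitrarily large. There is also such an attack for which neither the attack nor the disagreement tends to zero.*

*Proof.* Choose $j,k$ with $\gamma_j>\gamma_k$. Put $\Omega=e_je_k^T-e_ke_j^T$ and $a=(\varepsilon\Omega-\nu I)y$ with $\nu\ge0$. Then $y^Ta\le0$, and

$$\ddot q+(M+\nu I)\dot q+q=0,\qquad M=K\mathcal L-\varepsilon\Omega.$$

For small $\varepsilon>0$, $M$ has a simple real eigenvalue $\lambda=-\varepsilon(\gamma_j-\gamma_k)+O(\varepsilon^2)<0$, and its other eigenvalues have positive real part. The spectral projection $\xi$ of $\mathbf 1$ for $\lambda$ is nonzero. It is not parallel to $\mathbf 1$, because $M\mathbf 1=\varepsilon(e_k-e_j)$.

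For $\nu=0$ the outputs grow exponentially, and a smooth cutoff at a late time makes the attack admissible. For $\nu=-\lambda$ all signals are bounded, $y+\xi\sin t\to0$, and $a+K\mathcal L\xi\sin t\to0$. ∎

This applies to the graph and the Case C agents of [7], where $\gamma=(2,2,2,1,1)/8$. The separate tests do give a bound, by the standard argument of [5].

**Lemma 3.** *Under any undetectable attack,*

$$\sum_j\gamma_j\|x_j(t)\|^2+K\int_0^t\sum_j\gamma_j\sum_{k\in\mathcal N_j}\|y_k-y_j\|^2\le\|x^0\|^2. \tag{3}$$

*Equality holds if the agents are lossless and $y_j^Ta_j\equiv0$ for all $j$.*

*Proof.* Multiply the $j$th test by $2\gamma_j$, sum, apply (1), and integrate. ∎

For admissible attacks, (3) and Barbalat's lemma give consensus in the limit. What remains is the size of the excursion before that limit.

### C. The Problem

Define the *energy amplification*

$$\Gamma_i=\sup\frac{\|x_i(t)\|^2}{\|x^0\|^2},$$

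where the supremum is over $t\ge0$, $x^0\ne0$, and admissible undetectable attacks on agent $i$ alone. Lemma 3 gives $\Gamma_i\le1/\gamma_i$. We address three problems.

- **(P1)** Decide whether this bound can be improved.
- **(P2)** Find the optimal order of $\Gamma_i$ for scalar outputs.
- **(P3)** Decide whether the amplification can appear in the output disagreement.

## III. Vector Outputs and Workless Attacks

Consider the lossless agent with state $(v,q,h)$ and input $(u^1,u^2)$ given by

$$\dot v=u^1,\qquad\dot q=h,\qquad\dot h=-q+u^2,\qquad y=(v,h). \tag{4}$$

It models a vehicle with forward speed $v$ that is kept in its lane by a spring. The attack below only steers, and the network tows the vehicle against the spring.

**Theorem 1.** *For the agent (4), every graph, every $K>0$ and every $i$, we have $\Gamma_i=1/\gamma_i$. The supremum is approached by smooth attacks of finite duration with $y_i^Ta_i\equiv0$. Consequently, the maximum of $\Gamma_i$ over all agents satisfying (A1)–(A2) and all $N$-node graphs is $N!$.*

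*Proof.* Take $x^0=(1,0,0)$. Fix $0<c<\gamma_i^{-1/2}$ and put $v_*=\sqrt{(1-\gamma_ic^2)/2}$. Apply

$$a_i=\frac{\varepsilon t}{v_i}\,(-h_i,\ v_i)$$

for as long as $t\le c/\varepsilon$ and $v_i\ge v_*$. This attack is orthogonal to $y_i$. Below, $v,q,h$ are stacked vectors, and the implied constants are independent of $t$ and $\varepsilon$.

The second channel obeys $\dot q=h$, $\dot h=-q-K\mathcal Lh+\varepsilon te_i$. One solution is $h=\varepsilon e_i$, $q=\varepsilon te_i-\varepsilon K\mathcal Le_i$. The actual solution differs from it by a homogeneous solution with initial value $O(\varepsilon)$, whose weighted energy does not increase, by (1). Hence

$$q=\varepsilon te_i+O(\varepsilon),\qquad h=O(\varepsilon).$$

The first component of $a_i$ is therefore $O(\varepsilon)$. The disagreement dynamics of $\dot v=-K\mathcal Lv$ are exponentially stable, so $v_j-v_i=O(\varepsilon)$ for all $j$.

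The integrand in (3) is thus $O(\varepsilon^2)$, over a time at most $c/\varepsilon$. The equality case of (3) yields

$$v_i^2+\gamma_i(\varepsilon t)^2=1+O(\varepsilon).$$

For small $\varepsilon$ this keeps $v_i$ strictly above $v_*$. The attack therefore runs until $t=c/\varepsilon$, when $q_i=c+O(\varepsilon)$.

Extend the scalar factor $\varepsilon t/v_i(t)$ to a smooth function that vanishes shortly after that time. The resulting attack is admissible and still does no work. Letting $\varepsilon\to0$ and then $c\to\gamma_i^{-1/2}$ gives $\Gamma_i\ge1/\gamma_i$. Lemmas 3 and 1 give the remaining claims. ∎

## IV. Scalar Outputs and Imaginary-Axis Zeros

**Definition 2.** For $\sigma>0$, agent $i$ is *$\sigma$-anchored* if $\gamma_j\ge\sigma d_j$ for every $j\in\mathcal N_i$.

The weight $\gamma_i$ itself may be tiny. For example, agent $N$ of $\mathcal G_N'$ is $\frac12$-anchored for every $N$.

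In this section the output is scalar. Rescaling the input and output, and replacing $K$ by $K\|B\|^2$, we may assume $\|B\|=1$. We drop the index of the attacked agent and write

$$u=\kappa(w-y),\qquad\kappa=Kd_i,\qquad w=\frac1{d_i}\sum_{j\in\mathcal N_i}y_j.$$

For a $\sigma$-anchored agent we have $d_i\le1/\sigma$. Together with (3), this gives

$$K\le\kappa\le K/\sigma,\qquad|w|\le\sigma^{-1/2}\|x^0\|. \tag{5}$$

In orthonormal coordinates $x=(y,z)$, the internal state obeys $\dot z=Fz+gy$, where $F+F^T\preceq0$ and $(F,g)$ is controllable. The eigenvalues of $F$ are the zeros of the agent.

### A. The Upper Bound

**Theorem 2.** *Let a scalar agent satisfying (A1)–(A2) have $n$ zeros on the imaginary axis, and let agent $i$ be $\sigma$-anchored. Then*

$$\Gamma_i\lesssim1\quad(n\le1),\qquad\qquad\Gamma_i\lesssim\gamma_i^{-2n/(2n+1)}\quad(n\ge2).$$

*The constants depend only on the agent, $K$ and $\sigma$.*

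*Proof.* Take $\|x^0\|=1$, and suppose that $\|x\|$ reaches $2r$ for a large $r$. Choose $[t_0,t_1]$ on which $r\le\|x\|\le2r$, with $\|x(t_0)\|=r$ and $\|x(t_1)\|=2r$. Unmarked integrals are over this interval.

*Step 1: Basic relations.* If $Fv=\jmath\omega v$ with $\omega$ real, then $v^*(F+F^T)v=0$, so $F^Tv=-\jmath\omega v$. Hence $F$ is the orthogonal sum of a skew-symmetric $n\times n$ block $F_c$ and a Hurwitz block. Split $z=(z_c,z_s)$ and $g=(g_c,g_s)$ accordingly, and put

$$b=g_c^Tz_c,\qquad W=y^2+\|z_s\|^2,\qquad D=uy-\dot S\ge0.$$

Stability of the Hurwitz block gives

$$\int W\lesssim r^2+\int y^2. \tag{6}$$

Since $\dot S=y\dot y+by+O(W)$, we have $y\dot y=(\kappa w-b)y-D+O(W)$. For $\eta>0$, define

$$\phi=|y|\,1_{\{|y|<2\eta\}},\qquad\psi=\tfrac12\operatorname{sgn}(y)\min(y^2,4\eta^2).$$

Then $\dot\psi=\phi\dot y$ almost everywhere, so

$$\dot\psi=(\kappa w-b)\phi+O(D+W). \tag{7}$$

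Whenever $|w|\le\eta$, we also have

$$\dot S=\kappa(w-y)y-D\le\kappa\eta\phi-\tfrac\kappa2y^2-D. \tag{8}$$

*Step 2: The case $n\le1$.* Take $\eta=\sigma^{-1/2}$. Here $\|z_c\|\lesssim|b|$, with $b=0$ if $n=0$. Therefore $r^2\phi\lesssim b^2\phi+W$.

Moreover, $\dot b=\|g_c\|^2y$, $|y\psi|\lesssim y^2$ and $|b|\lesssim r$. Integrating the derivative of $b\psi$ and using (7) gives

$$\int b^2\phi\lesssim r\Big(1+\int\phi+\int(D+W)\Big).$$

For large $r$, these estimates imply $\int\phi\lesssim r^{-1}(1+\int(D+W))$. Insert this into the integral of (8) and use (6). The terms in $\int D$ and $\int y^2$ are absorbed by the negative terms, which leaves $\frac32r^2\lesssim r$. Thus $r$ is bounded.

*Step 3: A unit interval, for $n\ge2$.* Put $\beta=r^{1/n}$. For a unit interval $I\subset[t_0,t_1]$, take $\eta=\eta_I=\max_I|w|\lesssim1$. We claim that the increment of $S$ over $I$ satisfies

$$\Delta_IS\le O(\beta^{-1})\Big(\eta_I^2+\int_IW\Big)-\frac\kappa2\int_Iy^2. \tag{9}$$

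If $\int_Iy^2\ge4\eta^2$, then $\int_Iwy\le\frac12\int_Iy^2$ by the Cauchy–Schwarz inequality, and (9) follows.

If $\|z_c\|\le r/2$ throughout $I$, then $W\ge\frac34r^2$ on $I$. Now (9) follows from $\dot S\le\frac\kappa2(w^2-y^2)$.

In the remaining case, $\int_I|y|\lesssim1$ and $\|z_c(t_*)\|>r/2$ for some $t_*\in I$. On $I$, the function $b-\kappa w$ then differs by $O(1)$ from

$$b_0(t)=g_c^Te^{F_c(t-t_*)}z_c(t_*).$$

By Lemma 2, the set $\{|b_0|\le\beta\}$ has measure $O((\beta/r)^{1/(n-1)})=O(1/\beta)$. It contributes $O(\eta/\beta)$ to $\int_I\phi$.

The rest of $I$ consists of $O(1)$ intervals $J$. On each, $b-\kappa w$ has constant sign and modulus at least $\beta/2$. Since $|\psi|\le2\eta^2$, integrating (7) gives $\beta\int_J\phi\lesssim\eta^2+\int_J(D+W)$. Altogether,

$$\eta\int_I\phi\lesssim\beta^{-1}\Big(\eta^2+\int_I(D+W)\Big).$$

Inserting this into (8) and absorbing $\int_ID$ proves (9).

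*Step 4: Summation.* The neighbors of $i$ are not attacked. So $w$ is the output of a copy of the agent driven by their mean input $\bar u$. On $I$, its forced response is at most $O((\int_I\bar u^2)^{1/2})$. Its free responses form a finite-dimensional space, on which all norms are equivalent. Hence $\eta_I^2\lesssim\int_I(w^2+\bar u^2)$.

By (3), $\int u_j^2\le Kd_j/\gamma_j\le K/\sigma$ for $j\in\mathcal N_i$, and $\int(w-y)^2\le1/(K\gamma_i)$. For disjoint intervals $I$, it follows that

$$\sum_I\eta_I^2\lesssim\gamma_i^{-1}+\int y^2.$$

Cut $[t_0,t_1]$ into unit intervals and one shorter piece, on which we use $\dot S\le\frac\kappa2(w^2-y^2)$. Summing (9) and using (6) gives

$$\tfrac32r^2\le O(1)+O(\beta^{-1})\Big(\gamma_i^{-1}+r^2+\int y^2\Big)-\frac\kappa2\int y^2.$$

For large $r$, this yields $r^{2+1/n}\lesssim1/\gamma_i$. ∎

### B. A Matching Attack

**Theorem 3.** *For every $n\ge2$ there is a lossless scalar agent of order $n+1$, satisfying (A1)–(A2) and having $n$ imaginary-axis zeros, with the following property. For every $\sigma>0$ there is $K_0>0$ such that, if $0<K\le K_0$ and agent $i$ is $\sigma$-anchored, then*

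$$\Gamma_i\asymp\gamma_i^{-2n/(2n+1)}.$$

*The constants depend only on $n,K,\sigma$. The lower bound is achieved by pure braking, $a_i=-\lambda(t)y_i$, with $\lambda\ge0$ smooth and compactly supported.*

We first construct an idealized attack with two modes. During a *hold*, it keeps $y=0$. During a *release*, it is zero. Holds begin only when $y=0$, so $ya\equiv0$, and (3) and (5) apply. This kind of switching is familiar from latching control of wave energy converters [3].

The attack keeps $n-1$ zero crossings of the internal force $g^Tz$ clustered together. At amplitude $c$, this permits output pulses of height $\asymp1$ and duration $\asymp c^{-1/n}$. Each pulse disturbs the cluster, so the pulses must be chosen to cancel one another's disturbances.

*1) The agent.* Let $\omega_k=n+1-2k$ for $k=1,\dots,n$. Take a real skew-symmetric $F\in\mathbb R^{n\times n}$ and a real vector $g$ with

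$$g^T(sI-F)^{-1}g=\varepsilon^2\sum_{k=1}^n\frac1{s-\jmath\omega_k}.$$

They are obtained from one rotation block for each $\omega_k>0$, and a scalar zero block if $n$ is odd. Set

$$A=\begin{bmatrix}0&-g^T\\g&F\end{bmatrix},\qquad B=C^T=e_1.$$

This agent is lossless and minimal, and $e^{\pi F}=(-1)^{n-1}I$.

**Lemma 4.** *For small $\varepsilon>0$ there are $k_0$ and $\epsilon_1>0$ such that every $x$ satisfies $(-1)^{k(n-1)}Ce^{k\pi A}x\ge\epsilon_1\|x\|$ for some integer $1\le k\le k_0$.*

*Proof.* The eigenvalues $\jmath\nu$ of $A$ solve $\nu=\varepsilon^2\sum_k(\nu-\omega_k)^{-1}$. For each $\omega_k\ne0$ there is a root $\omega_k+\varepsilon^2/\omega_k+O(\varepsilon^4)$. The remaining roots are $0$ for even $n$, and $\pm\varepsilon+O(\varepsilon^3)$ for odd $n$. So the orthogonal matrix $U=(-1)^{n-1}e^{\pi A}$ has distinct eigenvalues, none equal to $1$.

For $x\ne0$, observability then shows that the bounded sequence $CU^kx$, $k\ge1$, has mean zero and positive mean square. It must have a positive term. Compactness of the unit sphere finishes the proof. ∎

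We fix such an $\varepsilon$.

*2) The pulses.* Use the orthonormal coordinates for $z$ obtained from $g,Fg,\dots,F^{n-1}g$ by the Gram–Schmidt process. Then $F_{n-1,n}=-F_{n,n-1}\ne0$, and $h(t)=e^{-Ft}g$ has components

$$h_k(t)=\alpha_kt^{k-1}+O(|t|^k),\qquad\alpha_k\ne0. \tag{10}$$

Fix distinct reals $s_1,\dots,s_{n-1}$ with sum zero, and define $p_k$ by

$$P(s)=\alpha_n\prod_{l=1}^{n-1}(s-s_l)=\sum_{k=1}^n\alpha_kp_ks^{k-1}.$$

Thus $p_n=1$ and $p_{n-1}=0$. For small $\rho>0$, let $Y_l(s)=-\int_{s_l-\rho}^sP$. This function has the sign of $P'(s_l)$ up to its next zero $s_l'=s_l+\rho+O(\rho^2)$, which is simple. Define $v_l\in\mathbb R^{n-2}$ by

$$v_{l,k}=\alpha_k\int_{s_l-\rho}^{s_l'}Y_l(s)s^{k-1}\,ds,\qquad k\le n-2.$$

As $\rho\to0$, suitable positive multiples of the $v_l$ tend to the vectors $(\alpha_ks_l^{k-1}/P'(s_l))_{k\le n-2}$. These span $\mathbb R^{n-2}$ by the Vandermonde determinant, and they sum to zero by Lagrange interpolation. We can therefore fix $\rho$ and $\epsilon_0>0$ such that

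$$\min_lv_l^T\delta\le-2\epsilon_0\|\delta\|\qquad\text{for all }\delta\in\mathbb R^{n-2}. \tag{11}$$

Put $M=\epsilon_0+\max_l\|v_l\|$ and $R=M+M^2/(2\epsilon_0)$. Call $\zeta\in\mathbb R^n$ *tuned at level $c$* if, with $\tau=c^{-1/n}$,

$$\zeta_n=c,\qquad\zeta_{n-1}=0,\qquad\zeta_k=p_k\tau^{-k}+\delta_k\tau^k\ \ (k\le n-2),\qquad\|\delta\|\le R. \tag{12}$$

For $n=2$, the vectors $\delta$ and $v_l$ are absent. A tuned vector satisfies $\zeta=c(e_n+O(\tau))$.

**Lemma 5.** *Suppose that $\kappa\le1$ and $\kappa|w|\le1$. Let the agent be held along $z(t)=e^{Ft}\zeta$, with $\zeta$ tuned at a sufficiently large level $c$. There is an index $l$, depending only on $\zeta$, such that a release at $t=\tau(s_l-\rho)$ has the following effect.*

*(a) The output is $y(\tau s)=Y_l(s)+O(\tau)$, and it vanishes at some $s=s_l'+O(\tau)$.*

*(b) If the hold resumes at that time, then $z(t)=e^{F(t-\theta)}\zeta^+$ afterwards, where $\theta=O(\tau)$ and $\zeta^+$ is tuned at level $c+O(1)$.*

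*All constants depend only on $n$.*

*Proof.* Choose $l$ attaining the minimum in (11), or $l=1$ if $n=2$. By (10) and (12), $\tau h(\tau s)^T\zeta=P(s)+O(\tau)$ for bounded $s$. During the release, $z=e^{Ft}(\zeta+\int hy\,dt)$ and $\dot y=-g^Tz+\kappa(w-y)$. Hence

$$\frac{dy}{ds}=-P(s)+O(\tau)\,(1+\max|y|).$$

This proves (a), since $s_l'$ is a simple zero of $Y_l$.

After the pulse, $z=e^{Ft}\zeta'$ with $\zeta'=\zeta+\int hy\,dt$. By (10),

$$\zeta_k'-\zeta_k=\tau^k(v_{l,k}+O(\tau))\ \ (k\le n-2),\qquad\zeta'_{n-1}=O(\tau^{n-1}),\qquad\zeta_n'=c+O(\tau^n).$$

The derivative of $(e^{F\theta}\zeta')_{n-1}$ in $\theta$ is $c(F_{n-1,n}+O(\tau+|\theta|))$. So this component vanishes at some $\theta=O(\tau^{n-1}/c)$. Put $\zeta^+=e^{F\theta}\zeta'$, so that $\zeta^+=\zeta'+O(\tau^{n-1})$.

The new level is $c^+=\zeta_n^+=c+O(\tau^{n-1})$. The terms $p_k\tau^{-k}=p_kc^{k/n}$ in (12) therefore change by $O(\tau^{n-1})$, and $\tau$ changes by a factor $1+O(\tau)$. Since $\tau^{n-1}\le\tau^{k+1}$ for $k\le n-2$, we obtain

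$$\delta^+=\delta+v_l+O(\tau).$$

For large $c$, the last term has norm at most $\epsilon_0$. Then (11) gives

$$\|\delta^+\|^2\le\|\delta\|^2-2\epsilon_0\|\delta\|+M^2,\qquad\|\delta^+\|\le\|\delta\|+M.$$

Use the first inequality if $\|\delta\|\ge M^2/(2\epsilon_0)$ and the second otherwise. In both cases $\|\delta^+\|\le R$. ∎

By symmetry, Lemma 5 also applies to $-\zeta$, with $y$ and $\zeta^+$ negated.

***Proof of Theorem 3.*** The upper bound is Theorem 2. For the lower bound, fix a large $c_0$ depending only on $n$. Start at $x^0=(0,\zeta^0)$, with $\zeta^0$ tuned at level $c_0$, so that $c_0\le\|x^0\|\le2c_0$. By (5), we can choose $K_0$ so that $\kappa\le1$ and $\kappa|w|\le1$ at all times. The attack consists of holds and of pulses from Lemma 5, so $y$ and $u$ are $O(1)$.

*Step 1: The neighbors stay near the nominal motion.* Let $x^*(t)=e^{At}x^0$, $\mu=Cx^*$, and $V=\sum_{j\ne i}\gamma_jS(x_j-x^*)$. Applying (1) to the numbers $y_j-\mu$ gives

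$$\dot V=\sum_{j\ne i}\gamma_j(y_j-\mu)u_j\le-\gamma_i(y-\mu)u=O(c_0\gamma_i).$$

Also $V(0)=0$ and $(w-\mu)^2\le2V/\sigma$. Hence $|w-\mu|\le1$ up to a time $T\asymp1/\gamma_i$.

*Step 2: Each pulse gains energy.* Suppose that the held motion is $z(t)=\pm e^{F(t-t_*)}\zeta$, where $\zeta$ is tuned at level $c\ge c_0/2$ and $\|\zeta\|\ge c_0$. This is true initially, with $t_*=0$.

Because $e^{\pi F}=(-1)^{n-1}I$, Lemma 5 can be applied with its time origin at $t_*+k\pi$ for any $k\ge1$. The index $l$ does not depend on $k$, and the pulse has sign $\pm(-1)^{k(n-1)}\operatorname{sgn}P'(s_l)$. Apply Lemma 4 to $\pm\operatorname{sgn}(P'(s_l))\,x^*(t_*)$. It gives $k\le k_0$ such that $\mu(t_*+k\pi)$ has the sign of the pulse and modulus at least $\epsilon_1c_0$.

Since $\dot\mu=O(c_0)$, Step 1 shows that $w$ keeps this sign during the pulse, with $\epsilon_1c_0/2\le|w|\le3c_0$. For large $c_0$, therefore,

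$$\|\zeta^+\|^2-\|\zeta\|^2=2\kappa\int(w-y)y\,dt\ge\kappa\tau\Big(\epsilon_1c_0\int_{s_l-\rho}^{s_l'}|Y_l|-O(c_0\tau)-O(1)\Big)\ge\kappa\tau.$$

In particular, $\|\zeta^+\|\ge c_0$ and $c^+\ge\|\zeta^+\|/2\ge c_0/2$. The step can thus be repeated until time $T$.

As $\tau\ge\|\zeta\|^{-1/n}$, every pulse increases $\|\zeta\|^{2+1/n}$ by at least $\kappa$. Consecutive pulses are at most $k_0\pi+1$ apart. By time $T$, we reach $\|x\|^{2+1/n}\gtrsim1/\gamma_i$.

*Step 3: Smoothing.* Let $\mathcal A$ be the closed-loop matrix of the unattacked network. Let $\Pi$ be the orthogonal projection onto the coordinate $y_i$, and $Q=I-\Pi$. A hold has the flow $e^{tQ\mathcal AQ}Q$.

Under $a_i=-\Lambda y_i$, the flow $e^{t(\mathcal A-\Lambda\Pi)}$ has norm at most $e^{t\|\mathcal A\|}$ for all $\Lambda\ge0$. On bounded time intervals, this gives $|y_i(t)|\le e^{-\Lambda t}|y_i(0)|+O(1/\Lambda)$. By Gronwall's inequality, this flow converges to that of a hold as $\Lambda\to\infty$, for each $t>0$.

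Set $\lambda(t)=\Lambda$ on the finitely many holds in $[0,T]$ and $\lambda(t)=0$ elsewhere. Then approximate $\lambda$ in $L^1$ by a smooth nonnegative function supported in $(0,T)$. The state at time $T$ can be made arbitrarily close to the idealized one. The attack $-\lambda(t)y_i$ is admissible and undetectable. ∎

## V. Example

### A. Output Disagreement

On $\mathcal G_N'$, let $\Delta_N$ be the supremum of $\|y_N(t)-y_1(t)\|/\|x^0\|$ over $t$, $x^0$, and admissible undetectable attacks on agent $N$ alone.

**Corollary 1.** *Fix $K$ and let $N\to\infty$.*

*(a) For the agent (4), $\Delta_N\asymp\sqrt{(N-1)!}$.*

*(b) For the agent of Theorem 3 and $K\le K_0$, $\Delta_N\asymp((N-1)!)^{n/(2n+1)}$. No fixed scalar agent with $n$ imaginary-axis zeros gives a larger order.*

*(c) For a scalar agent with $n\le1$, such as the oscillator of Proposition 1, $\Delta_N=O(1)$.*

*Proof.* By Lemma 1, agent $N$ is $\frac12$-anchored and $1/\gamma_N\asymp(N-1)!$. By (3), $\|y_1\|\lesssim\|x^0\|$. So $\Delta_N\lesssim\sqrt{\Gamma_N}$, which gives the upper bounds.

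For the lower bounds, the attacks of Theorems 1 and 3 can be ended at a time $T$ with $\|x_N(T)\|\gtrsim\sqrt{\Gamma_N}\|x^0\|$. Afterwards, $\dot x_N=(A-KBC)x_N+KBy_1$. The pair $(A-KBC,C)$ is observable and does not depend on $N$. Hence

$$\|x_N(T)\|\lesssim\max_{[T,T+1]}\|y_N-y_1\|+\|x^0\|.\qquad∎$$

### B. Observer-based Detection

The detector and controller of [7] use the state of an observer, $\dot{\hat x}_j=A\hat x_j+Bu_j+H(y_j-\hat y_j)$, written here without sampling error. Our attacks carry over to this observer when $H=\nu B$ and $\hat x_j(0)=x^0$.

Let $a$ be an attack from Theorem 1 or 3, so that $a(0)=0$. Solve

$$\dot\xi=A\xi+Bf,\qquad f=(CB)^{-1}(\dot a-CA\xi),\qquad\xi(0)=0.$$

Then $C\xi=a$. Once $a$ has vanished, passivity makes $\|\xi\|$ nonincreasing, so $a+f/\nu$ is admissible. Injecting it gives $x_i-\hat x_i=\xi/\nu$, and hence $H(y_i-\hat y_i)=Ba$.

The observers therefore follow exactly the trajectory constructed above and pass every test. The true states differ from it by $O(1/\nu)$. For each fixed network, the lower bounds thus persist as $\nu\to\infty$.

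## VI. Conclusions

For identical passive agents with exact, separate passivity tests, an undetected admissible attack cannot prevent eventual consensus. It can nevertheless multiply the energy of a single attacked agent by a factor whose worst case is exactly $N!$. No defense that waits for a passivity alarm can reduce this factor. For anchored scalar agents, the optimal exponent of $1/\gamma_i$ is $0$ when $n\le1$ and $2n/(2n+1)$ when $n\ge2$. On balanced graphs, (3) limits the amplification to $N$, and Theorem 1 shows that no graph guarantees less for all agents.

The scalar upper bound is proved for one attacked, anchored agent. Its analogues for arbitrary nodes and for several attacked agents remain open. The sampling error of an event-triggered observer is also not modeled here.
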